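\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\subsection#1{\par\vspace{1.5ex}\noindent{\bf #1.}\ }
\def\proof{\par\noindent{\it Proof.}\ }
\def\qed{\hfill$\Box$\par\medskip}
\def\Var{\operatorname{Var}}
\def\eps{\varepsilon}
\def\RC{R_{\rm MCAR}} \def\RA{R_{\rm MAR}}
\def\EC{{\cal E}_{\rm MCAR}} \def\EA{{\cal E}_{\rm MAR}}

\begin{document}
\title{\bf Minimax Estimation of Mutual Information\\ from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information of two categorical variables must often be inferred from a sample in which many units show only one of them. This paper determines what such units are worth. The minimax error for an $r\times s$ table is found up to absolute constants, for data missing completely at random and for one variable missing at random. In the first case incomplete units can replace all but a polynomially small fraction of the complete ones. For a binary class and a fixed small error $\eps$, the number of complete units needed falls from order $r/\ln r$ to $r^{1-\Theta(\sqrt\eps)}$. With $r^\alpha$ complete units the exact limit of the error is obtained: it is a step function of $\alpha$, whose values are the errors of best polynomial approximation to the entropy. In the second case the effect is reversed. The incomplete units bring no gain, and the error can be larger, by a logarithmic factor, than that of a smaller sample without missing values. All rates are attained by explicit estimators. Consequences for feature selection are discussed.
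\end{abstract}

\section{Introduction}

Let the units of a population be classified by two variables, $\imath\in\{1,\dots,r\}$ and $\jmath\in\{1,\dots,s\}$, with unknown joint chances $\pi_{ij}$. A sample is available in which some units are \emph{complete}, while the others have the form $(i,?)$ or $(?,j)$. We wish to infer the mutual information $I(\pi)$. Typically $\imath$ is a feature, or a group of features, with many possible values, and $\jmath$ is a class that is expensive to record.

Hutter and Zaffalon \cite{HZ} asked how reliably $I$ is known from such data. They computed its posterior mean and variance, which for incomplete samples they gave to leading order in the inverse sample size. These expressions describe a fixed table with well-filled cells. They do not tell how many complete and incomplete units a large table requires, or whether one kind can stand in for the other.

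We answer these questions by finding the smallest error that any method can guarantee. Section~\ref{secRisk} states the results. When data are missing completely at random, the sample size requirement splits in two. The larger variable must be seen as often as with complete data, but the other may be missing almost always. When missingness may depend on the observed variable, this gain disappears and a new error term arises. The two mechanisms give the same likelihood for $\pi$, yet there are sample sizes at which $I$ can be estimated consistently under the first and not under the second.

Section~\ref{secPoly} finds the order of best polynomial approximation to the entropy, jointly in the degree and the dimension. Section~\ref{secRow} builds estimates for one row of the table, and Section~\ref{secEst} assembles them into estimators of $I$. The key step is to spend a high polynomial degree on the row margin, which all units help to estimate, and a low degree on the conditional chances. Section~\ref{secLow} proves matching lower bounds.

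Several earlier works are close to this one. For complete data, the entropy of $k$ categories can be estimated from order $k/\ln k$ units \cite{VV}, and the minimax rate was found in \cite{WY,JVHW}. This yields the order $r^2/\ln r$ for the mutual information of a square table \cite{JVHW2}. We use the method of \cite{WY,JVHW}, namely unbiased estimation of polynomials paired with moment matching, which goes back to \cite{LNS}. Hern\'andez and Samengo \cite{HS} observed that about $\sqrt r$ units can be informative about $I$ when $s$ is small and the conditional chances follow a parametric prior. Our guarantees hold for every table. Estimation of moments from few labels per category appears in \cite{TKV}, and a sublinear number of labels suffices to estimate the accuracy of linear prediction \cite{KV}. For a mean with outcomes missing at random, the lower bound $r/(n\ln n)$ was proved in \cite{ZBHK} and attained in \cite{TS}, with constants depending on the chance of being observed. To our knowledge, no minimax rate was known for mutual information from incomplete data.

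Section~\ref{secApp} discusses computation and applications, and Section~\ref{secCon} concludes.

\section{Minimax Risk of Mutual Information}\label{secRisk}

\subsection{Setup}
Let $r,s\ge2$ and $\ell:=\ln\max\{r,s\}$. Write $p_i:=\pi_{i+}$ and $t_j:=\pi_{+j}$ for the margins, and $q_{ij}:=\pi_{ij}/p_i$ for the conditional chances. Rows with $p_i=0$ are ignored. With $\phi(x):=-x\ln|x|$ and $H(q):=\sum_j\phi(q_j)$,
\begin{equation}\label{mi}
 I(\pi)=H(t)-\sum_ip_iH(q_i).
\end{equation}
We consider two designs, both with independent units.

\emph{Missing completely at random} (MCAR). There are $n\ge1$ complete units, $N-n$ units showing only $\imath$, and $N'$ units showing only $\jmath$. By symmetry we take $s\le r$.

\emph{Missing at random} (MAR). There are $N$ units, all showing $\imath$. Given $\imath=i$, the value of $\jmath$ is recorded with an unknown chance $\kappa_i\in[\kappa,1]$, independently of that value. The bound $\kappa$ is known, and $n:=\kappa N\ge1$ is a lower bound on the expected number of complete units. Either variable may be the larger one.

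The minimax risks $\RC$ and $\RA$ are $\inf_{\hat I}\sup E|\hat I-I(\pi)|$. The supremum is over all tables and, under MAR, all admissible $\kappa_i$. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if this holds both ways. Our interest is in errors below one nat, so we write $f\asymp_1g$ for $\min\{1,f\}\asymp\min\{1,g\}$.

\subsection{Data missing completely at random}

\begin{theorem}\label{thC}
For all $2\le s\le r$, $1\le n\le N$ and $N'\ge0$,
\[
 \RC\;\asymp_1\;\EC:=\frac{\ln s}{\sqrt n}+\frac{rs}{N\ell}
 +\frac{s}{\ell^2}\ln^2\Big(1+\sqrt{r\ell/n}\Big).
\]
\end{theorem}

The second term involves all $N$ observations of $\imath$. The other two involve only the complete units, and remain even if both margins are known. Up to a constant factor in $\eps$, a small error $\eps$ is therefore attainable if and only if
\[
 N\ge\frac{rs}{\eps\ln r},\qquad n\ge\frac{\ln^2s}{\eps^2},\qquad
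 n\ge\frac{r\ln r}{\big(r^{\sqrt{\eps/s}}-1\big)^2}.
\]
For fixed $s$ and $\eps$, the last bound is $r^{1-\Theta(\sqrt{\eps/s})}$. The theorem also shows when incomplete units cannot improve the order of the error. This is so if they show only the smaller variable, if $n\gtrsim r\ln r$, or if $s\gtrsim\ln^2r$.

\subsection{Exact limit of the risk}
Let $\Delta_L(s):=\inf_P\max_q|H(q)-P(q)|$, where $q$ ranges over the probability vectors of length $s$, and $P$ over the polynomials of total degree at most $L$. Comparing the vertices of the simplex with its centre gives $\Delta_1(s)=\frac12\ln s$. This is also the risk of the best constant guess.

\begin{theorem}\label{thS}
Fix $s$ and let $r\to\infty$, with $n$, $N$ and $N'$ depending on $r$.

(a) If $N\ell/r\to0$, then $\RC\to\frac12\ln s$.

(b) If $N\ell/r\to\infty$ and $\ln n/\ln r\to\alpha$, where $1-\frac1L<\alpha<1-\frac1{L+1}$ for an integer $L\ge1$, then $\RC\to\Delta_L(s)$.
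\end{theorem}

For a binary class, $\Delta_1\approx0.347$ and $\Delta_2\approx0.038$. So $r^{0.99}$ complete units alone are, in the limit and in the worst case, no better than no data. But $r^{0.51}$ complete units together with $r$ unlabelled ones determine $I$ to within $0.038$ nats.

\subsection{Data missing at random}

\begin{theorem}\label{thA}
For all $r,s\ge2$, $0<\kappa\le1$ and $n=\kappa N\ge1$,
\[
 \RA\;\asymp_1\;\EA:=\frac{\ln\min\{r,s\}}{\sqrt n}+\frac{rs}{n\ell}
 +(1-\kappa)\frac{r}{n\ell}\ln\Big(2+\frac{n\ell}{r}\Big).
\]
\end{theorem}

The first two terms are the rate for $n$ units without missing values. The third is the cost of not knowing the $\kappa_i$. For example, let $s=2$, $\kappa=\frac12$ and $n=r^{3/2}$. Then the risk has order $r/n$, against $r/(n\ln r)$ for a complete sample of size $n$.

\subsection{Conventions for the proofs}
The letters $c$ and $C$ denote positive absolute constants. In the proof of Theorem~\ref{thS} they may depend on the quantities held fixed. For the upper bounds in Theorems~\ref{thC} and~\ref{thA} we may assume that the claimed rate is below a small constant. Estimators are clipped to $[0,\ln\min\{r,s\}]$. They may be randomized, since averaging out the randomization does not increase the risk. Lower order terms are removed by
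\begin{equation}\label{absorb}
 \frac{rs}{n}\,e^{-\ell/4}\ln(en)\;\lesssim\;\frac{rs}{n\ell}+\frac1{\sqrt n}.
\end{equation}
This holds because either $\ln n\le8\ell$ or $rs\le n^{1/4}$.

\section{Polynomial Approximation of the Entropy}\label{secPoly}

\subsection{One variable}
Let $T_k$ be the Chebyshev polynomial of degree $k$, and define the Fej\'er polynomial
\[
 F_k(u):=\frac{1-T_k(1-2u)}{2k^2u}=\sum_{m<k}f_mu^m,\qquad f_0=1.
\]
For $u=\sin^2\theta$ it equals $\sin^2(k\theta)/(k\sin\theta)^2$. Hence $0\le F_k(u)\le\min\{1,1/(k^2u)\}$ on $[0,1]$. For odd $k$ it is nonnegative for all $u\ge0$. The coefficient of $u^m$ in $T_k(1-2u)$ is $(-4)^m\prod_{a=0}^{m-1}(k^2-a^2)/(2m)!$, so
\begin{equation}\label{fej}
 |f_m|\le\frac{2(2k)^{2m}}{(2m+2)!},\qquad
 \sum_m|f_m|u^m\le\frac{e^{2k\sqrt u}}{k^2u}\quad(u>0).
\end{equation}
Put $\phi_k(x):=x\int_x^1(1-F_k(u))\,du/u$. This polynomial has degree at most $k$, its coefficients have absolute sum at most $2e^{2k}$, and $\phi_1=0$. On $[0,1]$,
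\begin{equation}\label{phik}
 0\le\phi(x)-\phi_k(x)=x\int_x^1F_k(u)\frac{du}{u}\le\frac1{k^2}.
\end{equation}

\subsection{The simplex}
By (\ref{phik}), $\Delta_L(s)\le s/L^2$. Polynomials that mix the coordinates do no better.

\begin{lemma}\label{lemApp}
$\Delta_L(s)\asymp_1s/L^2$ for all $L\ge1$ and $s\ge2$.
\end{lemma}

The measure on the squares used below adapts \v Spalek's dual polynomial \cite{Sp}. Confining a product of such measures to inputs of small total weight is also the central issue in \cite{BKT}, where related degree bounds are obtained up to logarithmic factors.

\proof
$\Delta_L(s)$ is positive, nondecreasing in $s$ and nonincreasing in $L$. So we may assume that $L$ is large, $s\le L^2$ and $\Delta_L(s)\le1$.

Let ${\cal X}:=\{2,3\}\cup\{1,4,\dots,L^2\}$ and $\Omega(z):=\prod_{y\in\cal X}(1+z/y)^{-1}$. Partial fractions give $\Omega(z)/z=\int d\sigma(x)/(x+z)$, where the signed measure $\sigma$ has mass $1$ at $0$ and mass $-\prod_{y\in{\cal X}\setminus\{x\}}(1-x/y)^{-1}$ at $x\in\cal X$. Expanding at $z=\infty$ shows that $\sigma$ annihilates polynomials of degree at most $L$. From $x\ln x=\int_0^\infty(\frac{x}{1+z}-1+\frac{z}{x+z})\,dz$ we get
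\[
 \int x\ln x\,d\sigma=\int_0^\infty\Omega(z)\,dz\ge\Big(\sum_{y\in\cal X}\frac1y\Big)^{-1}\ge\frac25 .
\]
The masses at $2$ and $3$ are bounded uniformly in $L$, and
\[
 |\sigma(\{k^2\})|=\frac{12}{|k^2-2|\,|k^2-3|}\cdot\frac{L!^2}{(L-k)!\,(L+k)!}
 \lesssim k^{-4}e^{-k^2/(2L)}.
\]
Thus $\int(1+x)e^{x/(2L)}d|\sigma|\le C$. Normalizing the positive and negative parts of $\sigma$ gives probability measures $\nu_\pm$ with equal moments up to degree $L$, and with
\[
 \int x\ln x\,d(\nu_+-\nu_-)\ge c,\qquad \int e^{x/(2L)}d\nu_\pm\le1+C/L .
\]

Draw $x_1,\dots,x_{s-1}$ independently from $\nu_\pm$. For a constant $A$ put $u_j:=x_j/(AL^2)$, $U:=\sum_ju_j$ and $\Phi(u):=\sum_j\phi(u_j)$. Since $s\le L^2$, we have $E_\pm e^{ALU/2}\le e^{CL}$. Fix $A$ so large that
\begin{equation}\label{tail}
 E_\pm\big[e^{4LU};\,U>\tfrac12\big]\le e^{CL-(A/2-4)L/2}\le e^{-L}.
\end{equation}
By the first property of $\nu_\pm$, $E_-\Phi-E_+\Phi\gtrsim s/L^2$.

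For $U\le\frac12$ we have $H(u,1-U)=\Phi(u)+\phi(1-U)$, and $\phi(1-U)$ is within $2^{-L}$ of its Taylor polynomial of degree $L$. Hence some polynomial $Q$ of degree at most $L$ satisfies $|Q-\Phi|\le\Delta_L(s)+2^{-L}$ and $|Q|\le2+\ln s$ on this set. For $U>\frac12$, the extremal growth of $T_L$, applied on the ray through $u$, gives
\[
 |Q(u)|\le(2+\ln s)\,T_L(4U-1)\le(2+\ln s)(8U)^L\le(2+\ln s)e^{4LU}.
\]
The last bound also holds for $|\Phi(u)|\le U\ln s+|\phi(U)|$. As $E_+Q=E_-Q$, (\ref{tail}) yields
\[
 cs/L^2\le2\Delta_L(s)+2^{1-L}+4(2+\ln s)e^{-L}.
\]
For large $L$ the last two terms are at most half of the left side. \qed

\subsection{Dual form}
By the Hahn--Banach and Riesz theorems there are probability measures $\mu_\pm$ on the simplex, with equal moments up to total degree $L$, such that $\int H\,d(\mu_+-\mu_-)=2\Delta_L(s)$. We call them an \emph{extremal pair} for $\Delta_L(s)$.

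\section{Estimates for a Single Row}\label{secRow}

\subsection{Poisson counts}
Let $Z$ be Poisson with mean $\lambda$, and let $(z)_k$ denote the falling factorial. For $k\ge1$,
\begin{gather}
 \lambda^kE\Big[f(Z+k)\frac{Z!}{(Z+k)!}\Big]=E[f(Z);\,Z\ge k],\label{shift}\\
 E\Big[\Big(\frac{Z!}{(Z+k)!}\Big)^2\Big]\le\Big(\frac6{\lambda+k}\Big)^{2k},\qquad
 E[(Z)_k^2]\le\lambda^k(\lambda+k)^k.\label{mom}
\end{gather}
Equation (\ref{shift}) is a shift of the summation index. The first expectation in (\ref{mom}) is at most $k!^{-2}$, and also at most $4^kE[Z!/(Z+2k)!]\le4^k\lambda^{-2k}$. The second equals $\lambda^k\sum_m\binom km(k)_m\lambda^{k-m}$. We also use the Poisson Poincar\'e inequality (see \cite{BL}): for independent counts with means $\lambda_j$, $\Var f\le\sum_j\lambda_jE[(\partial_jf)^2]$, where $\partial_jf$ is the change in $f$ when count $j$ grows by one.

\subsection{A corrected $\psi$ function}
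Given a real $D\ge1$, let $k\le3D$ be the least odd integer with $k\ge D$. Using the coefficients of $F_k$, put $\gamma_D(m):=m!f_m/(4k)^m$ for $m<k$, and $\gamma_D(m):=0$ otherwise. Then $g_D(\lambda):=E\gamma_D(Z)=e^{-\lambda}F_k(\lambda/(4k))$, and
\begin{equation}\label{gam}
 \gamma_D(0)=1,\qquad\sum_m|\gamma_D(m)|\le e^{3D},\qquad
 0\le g_D(\lambda)\le\min\Big\{1,\frac4{D\lambda}\Big\}.
\end{equation}
Indeed, (\ref{fej}) gives $|\gamma_D(m)|\le k^m/m!$. The bound on $g_D$ follows from the bound on $F_k$ in $[0,1]$ if $\lambda\le4k$, and from (\ref{fej}) and $\sqrt{k\lambda}\le\lambda$ otherwise. Define
\[
 K:=e^{9D},\qquad V(z):=\frac{1-\gamma_D(z+1)}{z+1},\qquad
 \Psi(z):=z\sum_{m=1}^{z-1}\frac{1-\gamma_D(m)}{m}.
\]
Up to a linear term, $\Psi(z)$ equals $z\psi(z)$ for $z\ge3D$, where $\psi$ is the digamma function. It is thus a correction, at small counts only, of the kind of expression found in \cite{Gr} and in the exact posterior mean of \cite{HZ}.

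By (\ref{shift}), $EV(Z)=(1-g_D(\lambda))/\lambda$. Applying (\ref{shift}) again, together with $\frac d{d\lambda}Ef(Z)=E[f(Z+1)-f(Z)]$, gives
\begin{equation}\label{EPsi}
 E\Psi(Z)=\lambda\int_0^\lambda\frac{1-g_D(u)}u\,du
 =\lambda\ln\lambda+c_D\lambda+\lambda\int_\lambda^\infty\frac{g_D(u)}u\,du .
\end{equation}
Here $c_D$ depends only on $D$, and the last term lies in $[0,4/D]$.

\begin{lemma}\label{lemS}
Let $Z_1,\dots,Z_s$ be independent Poisson counts with means $\lambda q_j$ and sum $Z$. Put $S:=\Psi(Z)-\sum_j\Psi(Z_j)$. Then
\begin{gather*}
 |ES-\lambda H(q)|\le4s/D,\qquad \Var S\lesssim\lambda\ln^2s+sK,\\
 \lambda E[V(Z)^2]+\lambda^2\Var V(Z)\lesssim(1+\lambda)^{-1}+K(1+\lambda)^{-2}.
\end{gather*}
\end{lemma}

\proof
Linear terms cancel in $S$, so (\ref{EPsi}) gives the bias. Let $h_z$ be the $z$th harmonic number. By (\ref{gam}), $\Psi(z)$ is the sum of $zh_{z-1}$, a linear term, and a remainder bounded by $e^{3D}$. The remainders contribute $O(sK)$ to the variance. The function $zh_{z-1}$ has increments $h_z+1_{z\ge1}$, so the corresponding part $S^0$ of $S$ satisfies
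\[
 0\le\partial_jS^0\le2+\ln\frac{Z+1}{Z_j+1}.
\]
Now $E[(Z+1)/(Z_j+1)]\le1/q_j$, and $(2+\ln x)^2$ is concave for $x\ge1$. The Poincar\'e inequality and two uses of Jensen's inequality give
\[
 \Var S^0\le\lambda\sum_jq_j(2-\ln q_j)^2\le\lambda(2+\ln s)^2 .
\]

For the last claim, split off $1/(Z+1)$ from $V(Z)$. By (\ref{mom}) and the Poincar\'e inequality, this part has second moment $O((1+\lambda)^{-2})$ and variance $O((1+\lambda)^{-3})$. The rest has second moment at most $e^{6D}P(Z\le3D)\le e^{6D}2^{3D}E[2^{-Z}]\le Ke^{-\lambda/2}$. \qed

\subsection{Using the incomplete units}
The complete units of a row with margin $p$ give an unbiased estimate of $p^kP(q)$ for any polynomial $P$ of degree $k$. Equation (\ref{mi}) calls for $pP(q)$. The missing factor $p^{1-k}$ can be estimated from the units that show only $\imath$.

\begin{lemma}\label{lemY}
Let the complete counts of a row be independent Poisson with means $\bar npq_j$, and let $M$ be an independent Poisson count with mean $\bar Np$. Let $2\le k\le D$, and let $P$ be a polynomial of degree at most $k$ whose coefficients have absolute sum $\|P\|$. There is a statistic $Y(P,k)$ with $EY=\omega\,pP(q)$, where
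\[
 0\le1-\omega\le\min\Big\{1,\frac{32k^2}{D\bar Np}\Big\}^2,\qquad
 EY^2\le\|P\|^2e^{CD}\,\bar p^{\,2}\Big(1+\frac{k}{\bar n\bar p}\Big)^k,
\]
and $\bar p:=p+k/\bar N$.
\end{lemma}

\proof
Every monomial of degree at most $k$ is the chance of an event concerning $k$ independent draws from $q$. So $P(q)$ is the mean of a function $f$ of $k$ draws, with $|f|\le\|P\|$. Let $U$ be the sum of $f$ over the ordered $k$-tuples of distinct complete units in the row. Then $EU=(\bar np)^kP(q)$, and (\ref{mom}) gives $EU^2\le\|P\|^2(\bar n\bar p)^k(\bar n\bar p+k)^k$.

Next, throw $m$ objects independently and uniformly into $2k$ boxes, obtaining counts $m_a$. With $\gamma:=\gamma_{D/k}$, let $G(m)$ be the expected value of
\begin{equation}\label{G}
 \sum_{J\subseteq\{1,\dots,2k\},\ |J|\ge k}\ \prod_{a\in J}(1-\gamma(m_a))\prod_{a\notin J}\gamma(m_a).
\end{equation}
If $m<k$, every $J$ contains an empty box, so $G(m)=0$. Also $|G|\le(1+2e^{3D/k})^{2k}\le e^{9D}$. When $m=M$, the box counts are independent Poisson. Hence $\omega:=EG(M)$ is the chance of at least $k$ successes in $2k$ trials, each failing with chance
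\[
 g:=g_{D/k}\big(\bar Np/(2k)\big)\le8k^2/(D\bar Np).
\]
Thus $1-\omega\le\min\{1,4^kg^{k+1}\}\le\min\{1,4g\}^2$. Finally put
\[
 Y:=\frac{\bar N^{k-1}}{\bar n^k}\;U\;G(M+k-1)\,\frac{M!}{(M+k-1)!}.
\]
Its mean follows from (\ref{shift}). Its second moment follows from (\ref{mom}) and $\bar Np+k-1\ge\bar N\bar p/2$. \qed

\section{Estimators for Missing Data}\label{secEst}

We use disjoint subsamples with independent Poisson sizes, so that all counts are independent. Their expected sizes take up at most half of the available units. If the data run out we return $0$. This has chance $O(e^{-cn})$ and is covered by the first term of each rate.

\subsection{MAR with $s\le r$}
Take two subsamples of mean size $\bar N:=N/4$. The first has counts $Z_{ij}$ and $Z_{i?}$. The second has $Z_i'$ complete units in row $i$. Let $D:=\max\{1,\ell/100\}$ and $\eta:=K\sqrt r/n$. Let $S_i$ be the statistic of Lemma~\ref{lemS} for the counts $Z_{i1},\dots,Z_{is}$. The estimator is
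\begin{equation}\label{estA}
 \hat I:=\sum_j\phi(\hat t_j)-\sum_iw_iS_i,\qquad
 w_i:=\frac{1+Z_{i?}V(Z_i')}{\bar N},\qquad
 \hat t_j:=\eta+\sum_iw_iZ_{ij}.
\end{equation}
The weight $w_i$ plays the role of the factor $(1+n_{i?}/n_{i+})/N$ in the maximum likelihood table of \cite{HZ}. Since $K\lesssim r^{0.09}$, (\ref{absorb}) gives $s\eta\ln(en)\lesssim\EA$.

Put $\lambda_i:=\bar N\kappa_ip_i$ and $\theta_i:=1/(\bar N\kappa_i)\le4/n$, so that $p_i=\theta_i\lambda_i$. Then $Ew_i=\theta_i(1-(1-\kappa_i)g_D(\lambda_i))\in[0,\theta_i]$, and (\ref{gam}) gives
\begin{equation}\label{delta}
 \sum_i|p_i-\lambda_iEw_i|\le\delta:=\frac{16(1-\kappa)r}{nD}.
\end{equation}
Moreover $\Var w_i\le\theta_i^2(\lambda_iE[V(Z_i')^2]+\lambda_i^2\Var V(Z_i'))$. By Lemma~\ref{lemS}, every $X$ independent of $w_i$ therefore satisfies
\begin{equation}\label{prod}
 \Var(w_iX)\lesssim\theta_i^2\Big(1+\frac K{1+\lambda_i}\Big)\Big(\Var X+\frac{(EX)^2}{1+\lambda_i}\Big).
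\end{equation}

Consider first $\sum_iw_iS_i$. By Lemma~\ref{lemS} and (\ref{delta}), its bias for $\sum_ip_iH(q_i)$ is at most $16rs/(nD)+\delta\ln s\lesssim rs/(n\ell)$. By (\ref{prod}) and $\sum_i\theta_i^2\lambda_i\le4/n$, its variance is at most a constant times
\[
 \sum_i\theta_i^2(\lambda_i\ln^2s+s^2K^2)\lesssim\frac{\ln^2s}n+s^2\eta^2 .
\]

Now consider $\sum_j\phi(\hat t_j)$. Let $b_j:=E\hat t_j\ge\eta$. Then $\sum_j|b_j-t_j|\le\delta+s\eta$, which we may assume is at most $1$. On $[0,2]$ the function $\phi$ has modulus of continuity $O(x\ln(e/x))$ for $x\le1$. By concavity of this modulus,
\[
 \Big|\sum_j\phi(b_j)-H(t)\Big|\lesssim\delta\ln\frac{es}\delta+s\eta\ln(en)\lesssim\EA .
\]
For any numbers $a_j$, apply (\ref{prod}) with $X=\sum_ja_jZ_{ij}$ and sum over $i$. This gives
\begin{equation}\label{lin}
 \Var\sum_ja_j\hat t_j\lesssim\frac1n\sum_jt_ja_j^2+\eta^2\max_ja_j^2
 \lesssim\frac1n\sum_jb_ja_j^2+\eta^2\max_ja_j^2,
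\end{equation}
where the second step uses (\ref{delta}) and $\delta/n\lesssim\eta^2$. In particular $\Var\hat t_j\lesssim\eta b_j$. Since $|u\ln|u|-u+1|\lesssim(u-1)^2$ for all real $u$,
\[
 \phi(\hat t_j)=\phi(b_j)+\phi'(b_j)(\hat t_j-b_j)+O\big((\hat t_j-b_j)^2/b_j\big).
\]
The quadratic terms have total expectation $O(s\eta)$. For the linear terms, note that $|\phi'(b_j)|\lesssim\ln(en)$, and that $\sum_jb_j\phi'(b_j)^2\lesssim\ln^2s$ because $\sum_jb_j\le2$. By (\ref{lin}) their sum has standard deviation $O(\ln s/\sqrt n+\eta\ln(en))$. This proves $E|\hat I-I|\lesssim\EA$.

\subsection{MAR with $r<s$}
Here a simple imputation suffices. Keep only the $\imath$ values of the first $n_0:=\lfloor n/4\rfloor$ units. Give each of them the $\jmath$ value of a different complete unit of the same row, taken from the rest of the sample. If none is left, put $\jmath=1$. Had these failures been filled with fresh draws from $q_i$, the result would be a complete random sample from $\pi$.

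Row $i$ has $A_i$ requests and $B_i$ donors, which are independent binomial counts. Its expected number of failures is
\[
 E(A_i-B_i)_+\le E2^{A_i-B_i}\le\exp\big(n_0p_i-(N-n_0)\kappa p_i/2\big)\le1 .
\]
Apply (\ref{estA}) to the imputed sample, with $\kappa=1$ and the two variables exchanged. Changing one $\jmath$ value alters only two of the statistics $S$, each by $O(K+\ln n)$, where now $K\lesssim s^{0.09}$. So the failures add $O(r(K+\ln n)/n)$ to the risk, which (\ref{absorb}) covers. This completes the upper bound of Theorem~\ref{thA}.

\subsection{MCAR}
If $n\ge r\ell$, the third term of $\EC$ has order $rs/(n\ell)$. It then suffices to apply (\ref{estA}) to the complete units alone.

Let $n<r\ell$. As $\EC$ is below a small constant, $r$ is large, $N\ge r/\ell$, and $\ln(e+r\ell/n)$ is at most an arbitrarily small multiple of $\ell$. In particular $n\ge\sqrt r$. Discard incomplete units until $N\le r\ell$, which changes $\EC$ by at most a constant factor. Take one subsample of complete units with mean size $\bar n:=n/8$, and two subsamples of $\imath$ values with mean size $\bar N:=N/8$. The last two have counts $M_i$ and $M_i'$.

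Call row $i$ \emph{heavy} if $M_i'>\bar Nr^{-1/4}$, and \emph{light} otherwise. By Chernoff's bound, except with chance $O(1/r)$, all heavy rows have $p_i\ge\frac12r^{-1/4}$ and all light rows have $p_i\le2r^{-1/4}$. We condition on such a classification. For heavy rows, estimate $p_iH(q_i)$ by $S_i/\bar n$, using Lemma~\ref{lemS} with $D=1$. Estimate $H(t)$ in the same way from the column totals. Together these estimates have error
\begin{equation}\label{heavy}
 O\big(\ln s/\sqrt n+sr^{1/4}/n\big)=O(sr^{-1/4}).
\end{equation}

For the light rows let $D:=c_0\ell$, with $c_0$ a small constant. Let $L\ge2$ be the largest power of two not exceeding $D/\ln(e+N/n)$. For $k=2,4,\dots,L$ put
\[
 P_k(q):=\sum_j\big(\phi_k(q_j)-\phi_{k/2}(q_j)\big).
\]
By (\ref{phik}), $|P_k|\le4s/k^2$ and $|H-\sum_kP_k|\le s/L^2$ on the simplex. Also $\|P_k\|\le4se^{2k}$. Estimate $p_iH(q_i)$ by $\sum_kY_i(P_k,k)$, computed from row $i$ and $M_i$. By Lemma~\ref{lemY} the bias is at most
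\[
 \frac{p_is}{L^2}+p_i\sum_k\frac{4s}{k^2}\min\Big\{1,\frac{32k^2}{D\bar Np_i}\Big\}^2
 \lesssim\frac{p_is}{L^2}+\frac s{DN},
\]
since the terms decrease geometrically on both sides of $32k^2=D\bar Np_i$. Summing over the rows gives $O(s/L^2+rs/(N\ell))=O(\EC)$.

For the variance, $k/(\bar n\bar p_i)\le N/n$ and $(1+N/n)^L\le e^D$. Over the light rows, $\sum_i\bar p_i^{\,2}\lesssim r^{-1/4}$. The rows are independent, so the total standard deviation is at most $se^{CD}r^{-1/8}$. For small $c_0$, both this and (\ref{heavy}) are $O(s/\ell^2)=O(\EC)$. This proves the upper bound of Theorem~\ref{thC}.

\subsection{The exact limit}
The constant guess gives the upper bound in Theorem~\ref{thS}(a), and in (b) for $L=1$. For $L\ge2$ we have $\sqrt r\le n\le r$ eventually. Reduce $N$ to $\min\{N,r\}$, and treat $H(t)$ and the heavy rows as above. Take $D:=\sqrt{r\ell/N}$. Then $D\to\infty$, $D=o(\ell)$ and $r/(DN)\to0$.

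In each light row use $Y_i(P,L)$, where $P$ attains $\Delta_L(s)$. By Lemma~\ref{lemY} the total bias is at most $\Delta_L(s)+O(r/(DN))$. Since $\bar p_i\ge1/r$, the total variance is at most
\[
 r^{o(1)}\sum_{i\ \rm light}\big(\bar p_i^{\,2}+n^{-L}\bar p_i^{\,2-L}\big)
 \le r^{o(1)}\big(r^{-1/4}+r^{L-1}n^{-L}\big).
\]
This tends to zero because $\alpha>1-1/L$. Hence $\limsup\RC\le\Delta_L(s)$.

\section{Lower Bounds}\label{secLow}

Unless stated otherwise, $s\le r$. It is enough to bound the risk below by each term of the rate, capped at $1$.

\subsection{The sampling term}
Use only $s$ rows, with $\imath$ uniform. Let $\jmath=\imath$ with chance $\theta$, and otherwise let $\jmath$ be uniform on the remaining values. Neither margin depends on $\theta$, and
\[
 \frac{dI}{d\theta}=\ln\frac{\theta(s-1)}{1-\theta}\ge\ln s\qquad\text{for }\theta\ge\tfrac34 .
\]
For $\theta=\frac34$ and $\theta=\frac34+c/\sqrt n$, the MCAR samples have total variation distance at most $\frac12$. Hence $\RC\gtrsim\ln s/\sqrt n$.

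For bounded $r$, all other terms of both rates are $O(n^{-1/2})$. So we now let $r\to\infty$. The estimates below are uniform in the remaining parameters.

\subsection{Random tables}
We construct pairs of priors for which the two laws of the data have total variation distance $o(1)$. We say that the pair has \emph{gap} $\Gamma$ if, for some $I_0$, with chance $1-o(1)$ we have $I\le I_0$ under one prior and $I\ge I_0+(1-o(1))\Gamma$ under the other. The minimax risk is then at least $(\frac12-o(1))\Gamma$. To see this, clip an estimator to the interval between the two values and add its two average risks.

Let $\tilde\pi_{ij}$ and $\tilde\pi_{i?}$ be the chances of observing $(i,j)$ and $(i,?)$. In each of the first $r-1$ rows form $\lfloor s/d\rfloor$ blocks of $d$ cells, leaving any other cells empty. There are $B\asymp rs/d$ blocks. Fill them with independent vectors $v_1,\dots,v_B$ from a law $\Lambda_+$ or $\Lambda_-$ on
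\[
 W:=\{v\in[0,\infty)^d:\ |v|\le\tau\},\qquad|v|:=\textstyle\sum_jv_j .
\]
The two laws will have equal moments up to total degree $L\ge1$. Let $\tilde\pi_{i?}$ be a constant $y$ for $i<r$, and let $\tilde\pi_{r?}=0$. The last row is
\begin{equation}\label{last}
 \tilde\pi_{rj}:=\frac\rho s-\sum_{i<r}(\tilde\pi_{ij}-E\tilde\pi_{ij}),\qquad
 \rho:=1-BE|v_1|-(r-1)y .
\end{equation}
The column sums of $\tilde\pi$ are then constant, and the same under both priors. If an entry of (\ref{last}) is negative, replace every block by its mean.

In each use, $\rho$ is bounded away from zero and $\tau\lesssim\ell^2/(rs)$. By Hoeffding's inequality, all entries of (\ref{last}) then exceed $\rho/(2s)\ge\tau$, except with chance at most $se^{-cr/\ell^4}$. This also holds if some blocks follow $\Lambda_+$ and the others $\Lambda_-$.

\begin{lemma}\label{lemTV}
The laws of $m$ units drawn from $\tilde\pi$ under the two priors have total variation distance at most $o(1)+B\sum_{k>L}(2em\tau/k)^k$.
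\end{lemma}

\proof
Change the law of one block at a time, and condition on the other blocks. Outside an event of chance $se^{-cr/\ell^4}$, the table is nonnegative for every value $v\in W$ of the changing block. Then $\tilde\pi=\tilde\pi^0+\zeta(v)$, where $\tilde\pi^0$ is a probability vector, $\zeta$ is linear, and $\|\zeta(v)\|_1\le2\tau$. Expand the $m$th tensor power of this sum. Terms with at most $L$ factors $\zeta(v)$ have the same mean under $\Lambda_+$ and $\Lambda_-$. The others have total norm at most $\sum_{k>L}\binom mk(2\tau)^k$. Now sum over the $B\le r^2$ blocks. \qed

\subsection{Tables with fixed margins}
Let $y=0$ and $v_b=\tau u_b$, where $u_b$ follows an extremal pair for $\Delta_L(d)$. Both margins of $\pi=\tilde\pi$ are fixed, so under MCAR only the $n$ complete units are informative. We have
\[
 I=\text{const}-\tau\sum_bH(u_b)-\sum_j\phi(\pi_{rj}).
\]
In probability, the first sum (with its factor $\tau$) is within $O(\ell s\sqrt r\,\tau)$ of its mean. The second is within the same distance of $s\phi(\rho/s)$, because $\phi$ is $O(\ell)$-Lipschitz on $[\rho/(2s),1]$. So the gap is
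\begin{equation}\label{gap1}
 \Gamma=2B\tau\Delta_L(d),
\end{equation}
provided that $\Gamma\gtrsim rs\tau/\ell^2$, as it will be.

For Theorem~\ref{thC} choose
\[
 z:=\max\Big\{4,\frac{r\ell}n\Big\},\quad L:=\Big\lceil\frac{8\ell}{\ln z}\Big\rceil,\quad
 d:=\min\{s,L^2\},\quad\tau:=\min\Big\{\frac1{2B},\frac L{2en\sqrt z}\Big\}.
\]
Then $4\le L\asymp\ell/\ln z$. The sum in Lemma~\ref{lemTV}, with $m=n$, is at most $z^{-L/2}\le r^{-4}$. By Lemma~\ref{lemApp},
\[
 \Gamma\gtrsim\frac{rs\tau}{L^2}\asymp\min\Big\{1,\ \frac s{L^2},\ \frac{rs}{nL\sqrt z}\Big\}.
\]
If $z=4$, this has order $\min\{1,rs/(n\ell)\}$. If $z>4$, the last entry is $s\sqrt z/(\ell L)\gtrsim s/L^2$, so the order is $\min\{1,s\ln^2z/\ell^2\}$. In both cases we obtain the third term of $\EC$.

For Theorem~\ref{thS}(b) take $d=s$ and $\tau=(1-\rho)/(r-1)$, with $\rho>0$ fixed. The distance in Lemma~\ref{lemTV} is $o(1)+O(r(n/r)^{L+1})$, which tends to zero because $\alpha<1-1/(L+1)$. By (\ref{gap1}), $\liminf\RC\ge(1-\rho)\Delta_L(s)$. Letting $\rho\to0$ proves (b).

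\subsection{Tables with random row sums}
Randomizing the row sums lets a pair that matches $k$ moments imitate one that matches $L$. This is dual to the incomplete polynomials of Lorentz \cite{Lo}.

Fix $A\ge100$, let $1\le k\le L$, and put $J:=[A,A(1+L^2/k^2)]$. Every polynomial $Q$ of degree at most $L$ satisfies
\[
 |Q(1)|\le T_L(1+2k^2/L^2)\max_J|Q|\le e^{2k}\max_J|Q| .
\]
By Hahn--Banach there is a signed measure $\chi$ on $J$, of total variation $\|\chi\|\le e^{2k}$, with $\int Q\,d\chi=Q(1)$ for all such $Q$. Let $\Sigma$ be the unit mass at $1$ minus $\xi^{-k-1}\chi(d\xi)$. Then
\begin{equation}\label{Sig}
 \int\xi^md\Sigma=0\quad(k<m\le L),\qquad\int_J\xi\,d|\Sigma|\le(e^2/A)^k<0.1 .
\end{equation}

Let $\mu_\pm$ be an extremal pair for $\Delta_k(s)$, and use one block per row, so that $d=s$. Draw $\xi$ from $|\Sigma|/\|\Sigma\|$. Then draw $q$ from $\mu_\pm$ where $\Sigma$ is positive, and from $\mu_\mp$ where it is negative. For a scale $a>0$, let $\Lambda_\pm$ be the law of $v=a\xi q$. Thus $\tau=aA(1+L^2/k^2)$. The two laws of $(\xi,q)$ differ by $\Sigma\otimes(\mu_+-\mu_-)/\|\Sigma\|$. Moments of $v$ of degree at most $k$ agree because of $\mu_\pm$, and those of degree $k+1,\dots,L$ agree by (\ref{Sig}).

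Put $\beta:=(1-\kappa)/\kappa$ and $y:=\beta a$. Since $\xi\ge1$, this defines an admissible MAR model, with $p_i=a(\xi_i+\beta)$ and $\kappa_i=\xi_i/(\xi_i+\beta)\ge\kappa$ for $i<r$. The two means of $\sum_{i<r}p_iH(q_i)$ differ by
\begin{equation}\label{gap2}
 \Gamma=2\Delta_k(s)\,(r-1)\,a\,\frac{\int(\xi+\beta)\,d\Sigma}{\|\Sigma\|}
 \asymp\Delta_k(s)\frac{ra}\kappa .
\end{equation}

We use this with $L:=\lceil4\ell\rceil$, $s\le\ell^2$ and $\Delta_k(s)\gtrsim1$, and claim that $\Gamma$ is then the gap. The vector $t$ and the last row have the same means under both priors, because $\mu_\pm$ have equal means. Their entries, and the sum $\sum_{i<r}p_iH(q_i)$, are constants plus sums of independent terms of size $O(\ell^2a/\kappa)$. Also, $H(t)$ and $p_rH(q_r)$ are $O(\ell)$-Lipschitz in these entries as long as the entries exceed $\rho/(2s)$. So in probability the fluctuations in (\ref{mi}) are $O(\ell^5\sqrt r\,a/\kappa)=o(\Gamma)$, which proves the claim.

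Suppose now that $\kappa N<r\ell$. Using at most $\ell^2$ columns changes $\min\{1,rs/(\kappa N\ell)\}$ by at most a constant factor, so we may assume $s\le\ell^2$. Choose
\[
 A:=100,\qquad k:=\lceil\sqrt s\rceil,\qquad a:=c\min\Big\{\frac s{NL},\frac\kappa r\Big\}.
\]
Then $\Delta_k(s)\asymp1$ by Lemma~\ref{lemApp} and (\ref{phik}), and $\tau\le200aL^2/s$. For small $c$ we have $\rho\ge\frac12$, and the sum in Lemma~\ref{lemTV}, with $m=N$, is at most $e^{-L}\le r^{-4}$. By (\ref{gap2}),
\begin{equation}\label{low2}
 \RA\gtrsim\min\{1,rs/(\kappa N\ell)\}\qquad\text{if }\kappa N<r\ell .
\end{equation}

For $\kappa=1$ all $N$ units are complete and $t$ is fixed, so further observations of $\jmath$ alone are uninformative. The same priors therefore give the second term of $\EC$ when $N<r\ell$. When $N\ge r\ell$, that term is dominated by the third. This proves Theorem~\ref{thC}.

For Theorem~\ref{thS}(a) take $\kappa=k=1$, and choose $a$ so that $(r-1)aE\xi=1-\rho$. Then $N\tau/L=O(N\ell/r)\to0$, so Lemma~\ref{lemTV} gives distance $o(1)$. By (\ref{Sig}) and (\ref{gap2}),
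\[
 \Gamma\ge(1-\rho)\,\frac{1-e^2/A}{1+e^2/A}\,\ln s .
\]
Letting $\rho\to0$ and $A\to\infty$ completes the proof of Theorem~\ref{thS}.

\subsection{The cost of an unknown mechanism}
It remains to prove the lower bound of Theorem~\ref{thA}, for which we again allow $r<s$. If all $\kappa_i=\kappa$, then with chance at least $\frac12$ there are at most $2n$ complete units. The sample conditioned on this event can be simulated from $\lceil2n\rceil$ complete units and $N$ further observations of $\imath$. So $\RA$ is at least half of the corresponding MCAR risk.

If $r<s$, Theorem~\ref{thC} with the variables exchanged gives the first two terms of $\EA$. They dominate the third by (\ref{absorb}). If $s\le r$, Theorem~\ref{thC} gives the first term, and also the second when $n\ge r\ell$. For $n<r\ell$ the second is (\ref{low2}).

For the third term with $s\le r$ we may assume $r\le n\ell$, since otherwise the second term exceeds $1$. By (\ref{absorb}) we may also assume $1-\kappa\ge r^{-1/4}$. Use the last construction with two columns, $A=100$, $L=\lceil4\ell\rceil$ and $a=c/(NL)$, and with three changes.
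\begin{itemize}
\item $\mu_+$ and $\mu_-$ are the unit masses at $(1,0)$ and $(0,1)$.
\item $\Sigma$ is the unit mass at $1$ minus $\xi^{-1}\chi(d\xi)$, where $\chi$ is the measure for $k=1$.
\item The two entries of the last row are merged into its second column.
\end{itemize}
Now $\int\xi^md\Sigma=0$ for $1\le m\le L$, so the moments of $v$ agree up to degree $L$. The proof of Lemma~\ref{lemTV} is unchanged, and for small $c$ it gives distance $o(1)$. Moreover $\int d\Sigma\ge0.9$, $\|\Sigma\|\le1.1$ and $E\xi\le1+e^2<9$.

In these tables $\jmath$ is a function of $\imath$, so $I=H(t)$, where $t_1=\sum_{i<r}a(\xi_i+\beta)q_{i1}$. Put $x:=ra/\kappa\asymp r/(n\ell)$, which is at most $c$. Both means of $t_1$ are at most $9x$, and they differ by
\[
 (r-1)\,a\beta\,\frac{\int d\Sigma}{\|\Sigma\|}\asymp(1-\kappa)x .
\]
The fluctuations of $t_1$ are $O(\ell^2x/\sqrt r)=o((1-\kappa)x)$. On $(0,10x]$ the binary entropy has slope $\gtrsim\ln(1/x)\gtrsim\ln(2+n\ell/r)$. The gap is therefore at least a constant times the third term of $\EA$. This proves Theorem~\ref{thA}.

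\section{Applications}\label{secApp}

\subsection{Computational complexity}
Once the counts are formed and $\Psi$ is tabulated, (\ref{estA}) takes $O(rs)$ operations, like the empirical mutual information. In Lemma~\ref{lemY}, a monomial $q_j^m$ contributes $(Z_{ij})_m(Z_{i+}-m)_{k-m}$ to $U$. The function $G$ may be replaced by (\ref{G}) evaluated at one random allocation, which has the same mean and obeys the same bound. This sum is obtained by multiplying $2k$ linear polynomials. So the estimator of Theorem~\ref{thC} needs $(N+rs)\ell^{O(1)}$ arithmetic operations. We have not optimized the constants, and we make no claim about performance on small tables.

\subsection{Feature selection}
The filters of \cite{HZ} decide whether the mutual information between a feature and the class exceeds a threshold $\eps$. Under MCAR, with $\EC$ small, consider the rule that keeps the feature when $\hat I>\eps$. By Markov's inequality it is correct with chance at least $0.95$ for every table with $|I-\eps|\ge C\EC$. Conversely, the priors of Section~\ref{secLow} supply a threshold at which no filter has this guarantee with margin $c\,\EC$. Theorem~\ref{thC} thus tells how many labelled and unlabelled units are needed to screen a many-valued feature at a given resolution.

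\subsection{Ignorability}
Both designs are ignorable in the sense of \cite{LR}, and for $N'=0$ they give the same likelihood for $\pi$. Yet for $s=2$, $N=r$ and $n\asymp r/\ln^2r$, the theorems give $\RC\asymp1/\ln r$ and $\RA\asymp1$. The accuracy that can be guaranteed therefore cannot be read off the likelihood. This is an instance of the phenomenon described by Robins and Ritov \cite{RR}.

A Dirichlet posterior does not exploit the gain under MCAR. With $N'=0$, the conditional chances of a row without complete units keep their prior distribution, and for $n=o(r)$ almost all rows are of this kind. The estimates of Lemma~\ref{lemY} instead let the few rows with repeated labels represent the rest.

\section{Conclusions}\label{secCon}

We have found the minimax error of mutual information from incomplete samples, up to absolute constants, throughout the range where it is below one nat. Under MCAR, with a fixed number of classes, incomplete units reduce the number of labels needed by a power of the table size, and the limiting error is an error of best polynomial approximation. Under MAR they bring no gain in the worst case, and the unknown mechanism can cost a further logarithmic factor.

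One case is left open. If both variables can be missing, each with a chance that depends on the other, the lower bound of Theorem~\ref{thA} still applies, but we have not proved a matching upper bound.

\begin{thebibliography}{99}\small
\bibitem{BL} S.~G. Bobkov and M.~Ledoux. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. \emph{J. Funct. Anal.}, 156, 1998.
\bibitem{BKT} M.~Bun, R.~Kothari and J.~Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. In \emph{STOC}, 2018.
\bibitem{Gr} P.~Grassberger. Finite sample corrections to entropy and dimension estimates. \emph{Phys. Lett. A}, 128, 1988.
\bibitem{HS} D.~G. Hern\'andez and I.~Samengo. Estimating the mutual information between two discrete, asymmetric variables with limited samples. arXiv:1905.02034, 2019.
\bibitem{HZ} M.~Hutter and M.~Zaffalon. Distribution of mutual information from complete and incomplete data. \emph{Comput. Statist. Data Anal.}, 48, 2005. arXiv:cs/0403025.
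\bibitem{JVHW2} J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman. Beyond maximum likelihood: from theory to practice. arXiv:1409.7458, 2014.
\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{KV} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{LR} R.~J.~A. Little and D.~B. Rubin. \emph{Statistical Analysis with Missing Data}. Wiley, 1987.
\bibitem{Lo} G.~G. Lorentz. Approximation by incomplete polynomials (problems and results). In \emph{Pad\'e and Rational Approximation}. Academic Press, 1977.
\bibitem{RR} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.}, 16, 1997.
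\bibitem{Sp} R.~\v Spalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem{TS} J.~Tan and V.~Syrgkanis. CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.
\bibitem{TKV} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. In \emph{NeurIPS}, 2017.
\bibitem{VV} G.~Valiant and P.~Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{STOC}, 2011.
\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem{ZBHK} Z.~Zeng, S.~Balakrishnan, Y.~Han and E.~H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
\end{thebibliography}
\end{document}
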